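# THE GEOMETRIC-MEAN LAW OF CAPACITY-LIMITED LEJEPA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LeJEPA learns a representation by aligning correlated observations while keeping its output isotropic Gaussian. When latent variables evolve at very different rates, nonlinear representations win, and several coordinates reuse the same slow source. We characterize the optimal loss and the retained information in this regime of the Gaussian latent model. With $m$ coordinates, the optimal loss is $2m$ times the geometric mean of the $m$ smallest decorrelation rates, up to an absolute constant, for every dimension and every spectrum. The best linear representation pays the arithmetic mean. The constant tends to one for wide representations when the time scales are widely spread. In that limit, given a gap at the cutoff, every near-optimal representation divides its loss equally among the $m$ slowest variables. Almost all of them can be decoded from it once a vanishing fraction is revealed, even when a small fraction of the sources supplies nearly all its variance. Optimal source reuse thus hides leading variables from linear probes without discarding them.

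## 1 INTRODUCTION

A learned world model usually has fewer coordinates than the world has degrees of freedom, so its training objective must decide what to keep. LeJEPA aligns the representations of correlated observations and constrains their law to be isotropic Gaussian (Balestriero & LeCun, 2025). In a Gaussian world with a single time scale and matching dimensions, its optimum is a rotation of the latent state (Klindt et al., 2026).

Anonymous (2026) asked what this objective retains when capacity is limited and time scales differ. That work solves the problem with whitening in place of Gaussianity. It then shows that Gaussianity permits *source reuse*: $m$ independent Gaussian coordinates built from one very slow variable can beat every linear representation. It restores linearity by adding a closure constraint. The question for LeJEPA itself remained open.

We show that LeJEPA behaves like an analog code. A slow variable can be stretched and folded at little cost, which leaves many thin layers in the representation space. A fast variable can then be stored across the thickness of a layer, where its motion is small. The best tradeoff equalizes the speeds while preserving volume, and this produces a geometric mean. The difficulty is to carry out the folding with an exactly Gaussian output and no loss that grows with the dimension.

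The paper makes three contributions.

1. We determine the optimal loss up to an absolute constant, for all dimensions and spectra (Theorem 1).
2. We show that the constant is asymptotically one for wide representations and widely spread rates (Theorem 2).
3. We deduce which variables every near-optimal representation retains, and how it divides its loss among them (Theorem 3).

## 2 BACKGROUND AND MOTIVATION

Under whitening, alignment is slow feature analysis (Wiskott & Sejnowski, 2002), and its solution is a list of transition eigenfunctions. This also solves the Gaussian problem when the leading eigenfunctions are linear (Klindt et al., 2026; Anonymous, 2026). Beyond that range, Wang & Gao (2026) compute the second variation at the linear map under the Gaussian constraint. For two variables and short time steps, linearity becomes unstable at rate ratio four. Their analysis and the digit-splitting example of Anonymous (2026) show that nonlinear maps can win. Neither gives the optimal value or describes the optimizers.

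Information theory suggests an answer. Folded curves and surfaces have served as analog codes since Shannon (1949); see Floor & Ramstad (2009) and Campello et al. (2013). Modulo-lattice schemes match Gaussian sources and channels with different spectra (Kochman & Zamir, 2011). Our lower bound is a rate–distortion converse in this tradition, and it is the easy half of the law. The main work is attainability. A code may be discontinuous or dithered and need only meet a power constraint. Our encoder must be deterministic, must have a prescribed output law, and pays for its jumps.

The proofs borrow several devices. The first construction combines the geometric mean decomposition (Horn, 1954; Jiang et al., 2005), modulo precoding (Tomlinson, 1971), and the contraction theorem of Caffarelli (2000). The second is a soft-covering argument in the spirit of Wyner (1975). The decoding statement uses the pinning argument of Montanari (2008).

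## 3 SETUP

We use the model of Anonymous (2026). For independent $Z,\xi\sim\gamma_d:=\mathcal N(0,I_d)$, let

$$Z'=RZ+(I_d-R^2)^{1/2}\xi,\qquad R=\mathrm{diag}(\rho_1,\dots,\rho_d),\qquad 1>\rho_1\ge\dots\ge\rho_d>0. \tag{1}$$

We call $\varepsilon_i=1-\rho_i$ the *decorrelation rate* of $Z_i$. Observations determine the latent state, so a representation is any square-integrable map $h:\mathbb R^d\to\mathbb R^m$, where $1\le m<d$. It is *Gaussian* if $h(Z)\sim\gamma_m$.

Let $\hat h_\alpha\in\mathbb R^m$ be the coefficients of $h$ in the orthonormal Hermite basis, and put $\rho^\alpha=\prod_i\rho_i^{\alpha_i}$. The alignment loss is

$$L(h)=\mathbb E|h(Z')-h(Z)|^2=2\sum_\alpha(1-\rho^\alpha)|\hat h_\alpha|^2. \tag{2}$$

Thus $\sqrt L$ is a seminorm. Since $1-\rho^\alpha\le\min\{1,\alpha\cdot\varepsilon\}$,

$$L(h)\le2\,\mathbb E|h(Z)|^2,\qquad L(h)\le2\sum_i\varepsilon_i\,\mathbb E|\partial_ih(Z)|^2, \tag{3}$$

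where the second bound requires $h\in W^{1,2}(\gamma_d)$.

We study $L^*=\inf\{L(h):h\text{ Gaussian}\}$. The best linear Gaussian representation is $Z_{1:m}$, with loss $2\sum_{i\le m}\varepsilon_i$. Define the geometric mean and the *spread* of the leading rates by

$$G=(\varepsilon_1\cdots\varepsilon_m)^{1/m},\qquad \Lambda=\frac1m\sum_{i\le m}\Big|\log\frac{\varepsilon_i}{G}\Big|.$$

The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## 4 THE OPTIMAL ALIGNMENT LOSS

### 4.1 ARBITRARY SPECTRA

**Theorem 1 (Geometric-mean law).** *There is an absolute constant $C_*$ such that, for all $d>m\ge1$ and every spectrum in Eq. (1),*

$$2mG\le L^*\le C_*\cdot2mG.$$

*Proof sketch.* For the lower bound, measure each $Z_i$, $i\le m$, with mean-square error $\varepsilon_i/\varepsilon_{m+1}$. These measurements nearly determine any representation with small loss. They also carry limited information, which bounds how well they can determine a Gaussian vector.

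For the upper bound, stretch $Z_i$ by $\sqrt{G/\varepsilon_i}$. These factors multiply to one, so they are the singular values of a triangular matrix with unit diagonal. Such a matrix sends suitable independent variables to the uniform law modulo one. Caffarelli's theorem produces this distribution from the stretched Gaussian by a contraction. A fixed map of finite energy then turns the uniform law into a Gaussian. See Appendices A and B.

The ratio of the arithmetic mean to $G$ is unbounded, so linear representations can be arbitrarily far from optimal. If only $\rho_1$ tends to one, $L^*$ decays like $(1-\rho_1)^{1/m}$, whereas the whitened optimum decays like $1-\rho_1$.

### 4.2 THE SHARP CONSTANT

**Theorem 2 (Asymptotically exact law).** *For every $\delta>0$ there is $\Lambda_0$ with the following property. For every $\varepsilon_0>0$ there is $m_0$ such that*

$$2mG\le L^*<(1+\delta)\,2mG$$

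*whenever $\Lambda\ge\Lambda_0$, $\varepsilon_1\ge\varepsilon_0$ and $d>m\ge m_0$.*

*Proof sketch.* Split the leading variables into boundedly many groups. On each group use one network layer $z\mapsto\sigma(ODz)$. Here $D$ equalizes the speeds, $O$ is a random orthogonal matrix, and $\sigma$ is a coordinatewise zigzag with slope close to $\pm1$. A second-moment estimate shows that the folded copies of the stretched Gaussian cover the target almost evenly. Optimal transport removes the remaining error at negligible cost. See Appendix C.

Some condition on the spectrum is needed. Suppose half of the leading correlations equal $\rho$ and half equal $\rho^2$. By Eq. (2) the linear representation is then optimal, even among whitened maps, and $L^*/(2mG)\to3/(2\sqrt2)$ as $\rho\to1$.

### 4.3 REUSE OF A SINGLE SOURCE

The same principle quantifies the source-reuse theorem of Anonymous (2026).

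**Proposition 1 (Single-source threshold).** *Fix $s\in(0,1)$ and let $\varepsilon_1=s^m$. As $m\to\infty$, the infimum of $L$ over Gaussian representations depending only on $Z_1$ is $(1+o(1))\,2ms$.*

Suppose the arithmetic mean of the leading rates tends to $\bar\varepsilon\in(0,1)$. A single source then overtakes the linear baseline at $1-\rho_1=(\bar\varepsilon+o(1))^m$. Appendix D gives the proof.

## 5 RETAINED INFORMATION

Because the lower bound is attainable, a near-optimal representation must nearly saturate each step of its proof. This gives a selection rule. To state it, divide the loss of each Hermite mode among the variables it involves:

$$L_i(h)=2\sum_{\alpha\ne0}\frac{\alpha_i\varepsilon_i}{\alpha\cdot\varepsilon}(1-\rho^\alpha)|\hat h_\alpha|^2,\qquad\sum_{i=1}^dL_i(h)=L(h).$$

Also let $U=(U_i)_{i\le m}$ be the measurements $U_i=\sqrt{1-x_i}\,Z_i+\sqrt{x_i}\,N_i$, where $x_i=\varepsilon_i/\varepsilon_{m+1}$ and the $N_i$ are independent standard Gaussian noises. They carry $I(Z;U)=\frac m2\log(\varepsilon_{m+1}/G)$ nats.

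**Theorem 3 (Allocation and retention).** *Let $\delta>0$, and let $h$ be Gaussian with $L(h)\le(1+\delta)\,2mG$.*

*(a) Sufficiency. The information missed by $h$ satisfies $I(Z;U\mid h(Z))\le\frac m2\log(1+\delta)$.*

*Suppose also that $\delta\le1$ and $\varepsilon_{m+1}\ge(1+\Gamma)\varepsilon_m$ for some $\Gamma\in(0,1]$.*

*(b) Equal allocation.*

$$\frac1m\sum_{i=1}^d\Big|\frac{L_i(h)}{2G}-\mathbf 1\{i\le m\}\Big|\le\frac{4\sqrt\delta}{\Gamma}.$$

*(c) Decodability. For every $\beta\in(0,1)$ there is $S\subset\{1,\dots,m\}$ with $|S|\le\beta m$ and*

$$\frac1m\sum_{i\le m}\mathbb E\,\mathrm{Var}\big(Z_i\mid h(Z),Z_S\big)\le C\sqrt{\frac{\delta}{\beta\Gamma}}.$$

*Proof sketch.* The information in (a) is part of the slack in the lower bound. Perturbing the measurement accuracies gives (b). For (c), reveal the measurements in random order and apply the chain rule. See Appendix A.

By Theorem 1, any Gaussian representation with loss at most $2L^*$ misses only $O(1)$ nats of this information per coordinate, whatever the spectrum. In the regime of Theorem 2, all three conclusions hold for near-optimal representations with $\delta$ arbitrarily small. The set $S$ cannot be omitted: the layers in that theorem are even, so they do not distinguish $z$ from $-z$.

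**A two-scale world.** Fix $f\in(0,1)$ and $\varepsilon<1/2$. Let $\lfloor fm\rfloor$ variables have rate $\varepsilon/M$, let the other leading variables have rate $\varepsilon$, and let all remaining rates be at least $2\varepsilon$. Send $m\to\infty$ and then $M\to\infty$. The optimal loss is asymptotic to $2m\varepsilon M^{-f}$.

By Eq. (2), the modes involving a fast variable then carry at most a fraction $(1+o(1))M^{-f}$ of the variance of a near-optimal representation. The slow variables explain nearly all of it, and linear probes for the fast leading variables have average $R^2$ tending to zero. Yet those variables account for a fraction $1-f$ of the loss, and part (c) with $\beta=\sqrt\delta$ decodes almost all of them.

The whitened optimum in the same world consists of polynomials of the slow variables, and it does lose the others. Here Gaussianity already preserves the leading variables. What closure adds is linear access to them.

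## 6 COMPARISON WITH REPORTED EXPERIMENTS

We ran no new experiments. The table converts the correlations in Tables 7 and 10 of Anonymous (2026) into losses, with $m=2$.

| Correlations | Whitened optimum | $2mG$ | Trained LeJEPA | Linear |
|---|---|---|---|---|
| (0.80, 0.52, 0.30) | 1.12 | 1.24 | 1.37 | 1.36 |
| (0.98, 0.25, 0.02) | 0.12 | 0.49 | 0.63 | 1.54 |
| (0.98, 0.20, 0.10, 0.05) | 0.12 | 0.51 | 0.66 | 1.64 |
| (0.98, 0.10, 0.05) | 0.12 | 0.54 | 0.63 | 1.84 |

The trained losses exceed $2mG$ by 11% to 31%. These networks are only approximately Gaussian and lie far outside the regime of Theorem 2, so the comparison is only illustrative.

## 7 CONCLUSION

The geometric mean of the $m$ smallest decorrelation rates governs the optimum of capacity-limited LeJEPA. For wide representations and widely spread rates the law is asymptotically exact, and the objective selects the $m$ slowest variables in a nonlinear code. The constants $C_*$, $\Lambda_0$ and $m_0$ are not optimized. We do not determine the exact value at intermediate spread, and we make no claim that gradient training reaches the optimum.

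## A LOWER BOUND AND RETAINED INFORMATION

### A.1 Results Used

- **Gaussian rate–distortion** (Cover & Thomas, 2006). If $Y\sim\gamma_m$, then $\mathbb E|Y-\mathbb E[Y\mid U]|^2\ge me^{-2I(Y;U)/m}$ for every $U$. Conversely, for $0<s_1<s_2<1$ and large $m$, some quantizer $Q$ with at most $s_1^{-m/2}$ values has $\mathbb E|Y-Q(Y)|^2\le s_2m$.
- **Contraction** (Caffarelli, 2000; see Kim & Milman, 2012). Let $\mu$ be a nondegenerate Gaussian measure and $e^{-W}\mu$ a probability measure, with $W$ convex and possibly infinite. Some $1$-Lipschitz map pushes $\mu$ to $e^{-W}\mu$.
- **Transport.** For $\nu$ with finite second moment, $W_2^2(\nu,\gamma_n)\le2\,\mathrm{KL}(\nu\|\gamma_n)$ (Talagrand, 1996). If $\nu$ has a density, a map from $\nu$ to $\gamma_n$ attains $W_2(\nu,\gamma_n)$ (Brenier, 1991).

### A.2 The Lower Bound

**Lemma A.1.** *Let $h$ be Gaussian. For $i\le d$, choose $x_i\in[\varepsilon_i,1]$ and set $U_i=\sqrt{1-x_i}\,Z_i+\sqrt{x_i}\,N_i$. Then*

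$$\sum_{i=1}^d\frac{x_i}{\varepsilon_i}L_i(h)\ge2m\Big(\prod_{i=1}^dx_i\Big)^{1/m}\exp\Big(\frac2mI(Z;U\mid h(Z))\Big).$$

*Proof.* The ratio $(1-\prod_k(1-u_k))/\sum_ku_k$ is nonincreasing in each $u_k\in(0,1]$. To see this for $u_1$, put $P=\prod_{k>1}(1-u_k)$ and $s=\sum_{k>1}u_k$. The derivative has the sign of $P(1+s)-1\le e^{-s}(1+s)-1\le0$. Repeating the $i$-th variable $\alpha_i$ times gives

$$1-\prod_i(1-x_i)^{\alpha_i}\le\frac{\alpha\cdot x}{\alpha\cdot\varepsilon}(1-\rho^\alpha).$$

Conditioning on $U$ multiplies the Hermite coefficient of index $\alpha$ by $\prod_i(1-x_i)^{\alpha_i/2}$. Hence

$$\mathbb E|h(Z)-\mathbb E[h(Z)\mid U]|^2=\sum_\alpha\Big(1-\prod_i(1-x_i)^{\alpha_i}\Big)|\hat h_\alpha|^2\le\frac12\sum_i\frac{x_i}{\varepsilon_i}L_i(h).$$

Now apply the rate–distortion bound, using $I(h(Z);U)=-\frac12\sum_i\log x_i-I(Z;U\mid h(Z))$. □

Take $x_i=\min\{1,\varepsilon_i/\varepsilon_{m+1}\}$. Then $x_i/\varepsilon_i\le1/\varepsilon_{m+1}$ and $\prod_ix_i=(G/\varepsilon_{m+1})^m$, and the $U_i$ with $i>m$ are pure noise. Therefore

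$$L(h)\ge2mG\exp\Big(\frac2mI(Z;U\mid h(Z))\Big).$$

This proves the lower bounds in Theorems 1 and 2, and Theorem 3(a).

### A.3 Proof of Theorem 3(b)

Let $B=\{i\le m:L_i(h)<2G\}$ and $t=\Gamma\sqrt\delta$. Multiply the preceding $x_i$ by $1+t$ for $i\in B$. The gap keeps them at most one, so Lemma A.1 gives

$$L(h)+t\sum_{i\in B}L_i(h)\ge2mG(1+t)^{|B|/m}\ge2G\big(m+|B|t-mt^2/2\big).$$

Thus $\sum_{i\in B}(1-L_i(h)/2G)\le m(\delta/t+t/2)$. The numbers $L_i(h)/2G-\mathbf 1\{i\le m\}$ sum to at most $\delta m$ and are negative only on $B$. Their absolute values therefore sum to at most $m(\delta+2\delta/t+t)\le4m\sqrt\delta/\Gamma$. □

### A.4 Proof of Theorem 3(c)

Expand $I(Z;U\mid h(Z))\le m\delta/2$ by the chain rule in a uniformly random order. One of the first $\lfloor\beta m\rfloor+1$ terms has mean at most $\delta/(2\beta)$. So there is a set $S$ with $|S|\le\beta m$ such that, for $W=(h(Z),U_S)$, the numbers $I_i=I(Z;U_i\mid W)$ average at most $\delta/(2\beta)$ over $i\in\{1,\dots,m\}\setminus S$.

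Fix such an $i$. Given $(Z,W)$, the law of $U_i$ is $P_{Z_i}$, where $P_z=\mathcal N(\sqrt{1-x_i}\,z,x_i)$. Let $\tilde Z_i$ be a conditionally independent copy of $Z_i$ given $W$, and put $\Delta=Z_i-\tilde Z_i$. Pinsker's inequality and the triangle inequality through $\mathrm{Law}(U_i\mid W)$ give

$$\mathbb E\,\mathrm{TV}(P_{Z_i},P_{\tilde Z_i})^2\le2I_i.$$

Since $1-x_i\ge\Gamma/2$, this total variation distance is at least $c\sqrt\Gamma\min\{1,|\Delta|\}$. The inequality $\Delta^2\le\min\{1,|\Delta|\}(|\Delta|+\Delta^2)$ and Cauchy–Schwarz now give

$$2\,\mathbb E\,\mathrm{Var}(Z_i\mid W)=\mathbb E\Delta^2\le C\sqrt{I_i/\Gamma}.$$

Replacing $U_S$ by $Z_S$ cannot increase this expected variance, because $U_S$ is a function of $Z_S$ and independent noise. Average over $i$ using concavity of the square root. The terms with $i\in S$ vanish. □

## B AN EXACTLY GAUSSIAN CONSTRUCTION

### B.1 Two Lemmas

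**Lemma B.1 (Horn, 1954; Jiang et al., 2005).** *Positive numbers $a_1,\dots,a_m$ with product one are the singular values of a real lower-triangular matrix with unit diagonal.*

*Proof.* The case $m=1$ is trivial. Otherwise relabel so that $a_1\ge1\ge a_2$. With $b^2=(a_1^2-1)(1-a_2^2)$, the matrix $\begin{pmatrix}1&0\\b&a_1a_2\end{pmatrix}$ has singular values $a_1,a_2$, as its determinant and Frobenius norm show. Take its direct sum with $\mathrm{diag}(a_3,\dots,a_m)$. By induction, orthogonal transformations of the last $m-1$ rows and columns make the lower right block unit triangular. They leave the first row unchanged. □

**Lemma B.2.** *Let $\mathbb T=\mathbb R/\mathbb Z$. Some $F\in W^{1,2}(\mathbb T^3;\mathbb R^3)$ pushes the uniform law to $\gamma_3$.*

*Proof.* We first map the triangle $\{q\in\mathbb R_+^3:q_0+q_1+q_2=1\}$ to the sphere. Put $\mu=1-|q_0-q_1|$ and $v=q_2/\mu$. For uniform $q$, the variables $\mu^2$, $v$ and $\mathrm{sign}(q_0-q_1)$ are independent and uniform. By Archimedes' theorem,

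$$\Theta(q)=\Big(\mu\sqrt{2-\mu^2}\cos2\pi v,\ \ \mu\sqrt{2-\mu^2}\sin2\pi v,\ \ \mathrm{sign}(q_0-q_1)(1-\mu^2)\Big)$$

is uniform on $S^2$. The map $\Theta$ is Lipschitz because $|\nabla v|\le C/\mu$.

For $u\in\mathbb T^3$, the three numbers $2\,\mathrm{dist}(u_k,\mathbb Z)$ cut $[0,1]$ into spacings $p_0,\dots,p_3$. The vector $p$ is Lipschitz in $u$ and uniform on the simplex. Put

$$\lambda=1-|p_0-p_1|,\qquad q=(2\min\{p_0,p_1\},p_2,p_3)/\lambda.$$

On either side of $p_0=p_1$, the map $p\mapsto\lambda q$ is an affine bijection onto $\{y\in\mathbb R_+^3:\sum_ky_k\le1\}$. Hence $\lambda^3$, $q$ and $\mathrm{sign}(p_0-p_1)$ are independent and uniform.

Let $r$ be the $\chi_3$ quantile of $\lambda^3/2$ if $p_0\le p_1$, and of $1-\lambda^3/2$ otherwise. Then $F=r\,\Theta(q)$ has law $\gamma_3$. It is locally Lipschitz outside the finite set $\{\lambda=0\}$.

On the first branch, $r\asymp\lambda$ and $dr/d\lambda$ is bounded. On the second, the hazard rate of $\chi_3$ is bounded below, so $|dr/d\lambda|\le C/\lambda$ and $r\le C\log(2/\lambda)$. Also $|\nabla q|\le C/\lambda$. Therefore $|\nabla F|\le C\lambda^{-1}\log(2/\lambda)$. This is square-integrable because $\lambda$ has density $3\lambda^2$. Almost every coordinate line avoids $\{\lambda=0\}$, so $F\in W^{1,2}$. □

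### B.2 The Upper Bound in Theorem 1

Write $m=k+3n$ with $k\in\{0,1,2\}$. Let $X\in\mathbb R^m$ have independent coordinates. Take $X_1\sim\gamma_1$ if $k=1$ and $X_1\sim\chi_2$ if $k=2$. Give all other coordinates the density $\cos^2(\pi x/2)$ on $(-1,1)$. The integer translates of this density sum to one, so these coordinates are uniform modulo one. All three densities have the form $e^{-x^2/2-W(x)}$ with $W$ convex.

Let $a_i=\sqrt{G/\varepsilon_i}$ and $D=\mathrm{diag}(a_1,\dots,a_m)$. Take the matrix $A$ from Lemma B.1 and set $Y=AX$. Each $Y_j$ is $X_j$ plus a function of $X_1,\dots,X_{j-1}$. So for every cosine coordinate, $Y_j\bmod1$ is uniform and independent of $Y_1,\dots,Y_{j-1}$.

Define $\Psi:\mathbb R^m\to\mathbb R^m$ by blocks. Its first block is $y_1$ if $k=1$, and $(y_1\cos2\pi y_2,\,y_1\sin2\pi y_2)$ if $k=2$. On each remaining triple it applies $F$ modulo one. Then

$$\Psi(Y)\sim\gamma_m,\qquad\mathbb E\|\nabla\Psi(Y)\|_F^2\le C_*m$$

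for an absolute constant $C_*$.

Write $AA^\top=OD^2O^\top$ with $O$ orthogonal. The law of $Y$ has a log-concave density with respect to $\mathcal N(0,AA^\top)$, which is the law of $ODZ_{1:m}$. Let $T$ be the contraction given by Caffarelli's theorem, and set

$$h(z)=\Psi\big(T(ODz_{1:m})\big).$$

This representation is exactly Gaussian. Since $\varepsilon_ia_i^2=G$, Eq. (3) gives

$$L(h)\le2G\,\mathbb E\|\nabla\Psi\,\nabla T\,O\|_F^2\le2G\,\mathbb E\|\nabla\Psi(Y)\|_F^2\le C_*\cdot2mG.$$

To justify the chain rule, first replace $F$ by smooth approximations in $W^{1,2}(\mathbb T^3)$. Their arguments are uniform, so the resulting representations converge to $h$ in $L^2$, where $L$ is continuous. □

## C THE SHARP CONSTANT

Throughout, $N\sim\gamma_1$ has density $\varphi$, and $\varphi_n$ is the density of $\gamma_n$.

### C.1 The Activation

**Lemma C.1.** *For all large $\tau$ there is an even, continuous, piecewise $C^1$ function $\sigma=\sigma_\tau$ with the following properties.*

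*(i) $\sigma(\tau N)\sim\gamma_1$. Moreover $c_\tau\le|\sigma'(y)|\le C_\tau(1+y^2)$, for positive constants depending on $\tau$.*

*(ii) As $\tau\to\infty$, $\mathbb E\sigma'(\tau N)^2\to1$ and $\liminf\mathbb E\log|\sigma'(\tau N)|\ge0$.*

*(iii) Let $\vartheta_t(y)=\sum_{y':\sigma(y')=\sigma(y)}e^{-(y'-y)^2/(2t)}$. For $0<t\le4\tau^2$, we have $\mathbb E\vartheta_t(\tau N)\le1+C_0\sqrt t$, with $C_0$ absolute.*

*(iv) Some standard Gaussian $\tilde N$, independent of $\sigma(\tau N)$, satisfies $\|N-\tilde N\|_4\le\omega:=\tau^{-1/40}$.*

*Proof.* **A zigzag.** Let $p$ be a positive continuous density on a compact interval $I$. Let $\varrho$ be a piecewise continuous density of the same mass on $(-r,r)$, bounded above and away from zero. Let $k(v)\ge1$ be integer-valued, even and nonincreasing in $|v|$.

Run successively through the loops $0\to s_l\to-s_l\to0$, where $s_l=\sup\{v:k(v)\ge l\}$ and $1\le l\le k(0)$. This path crosses almost every level $v$ exactly $2k(v)$ times. Parametrize it by $I$ so that each crossing of $dv$ uses $p$-mass $\varrho(v)\,dv/(2k(v))$. The resulting function pushes $p$ to $\varrho$, vanishes at both ends, has $2k(0)$ turning points, and satisfies

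$$|\sigma'(y)|=\frac{2k(\sigma(y))\,p(y)}{\varrho(\sigma(y))}. \tag{4}$$

**Layers of the Gaussian.** Let $r_j=\sqrt{2j\log2}$. For $r_{i-1}\le|v|<r_i$ and $j\ge1$, define $\varrho_j(v)=2^{i-1-j}\varphi(v)\mathbf 1\{j\ge i\}$. Then $\sum_j\varrho_j=\varphi$, and $\varrho_j\asymp2^{-j}$ on $(-r_j,r_j)$ and vanishes elsewhere.

Define $x_j$ by $\mathbb P(|N|>x_j)=\sum_{i>j}\int\varrho_i\asymp2^{-j}\sqrt j$. Mills' ratio gives $x_j\asymp\sqrt j$ and $\varphi(x_j)\asymp j2^{-j}$. Set

$$j_0=\lceil\tfrac14\log_2\tau\rceil,\qquad\kappa=\mathbb P(|N|>x_{j_0})\asymp\tau^{-1/4}\sqrt{\log\tau},\qquad\nu=\frac1{1-\kappa}\sum_{j\le j_0}\varrho_j.$$

On $(-r_{j_0},r_{j_0})$ we have $\varphi/2\le(1-\kappa)\nu\le\varphi$. Also $\nu\to\varphi$ pointwise as $\tau\to\infty$.

**Definition of $\sigma$.** Let $p$ be the density of $|\tau N|$. Cut $[0,\tau x_{j_0}]$ into *bulk* intervals of equal length $\ell\in[\sqrt\tau,2\sqrt\tau]$. On a bulk interval of mass $M$, use the zigzag with $\varrho=M\nu$ and $k(v)=\lceil\ell\varphi(v)/2\rceil$. Uniformly over these intervals, $p=(1+o(1))M/\ell$, and $\ell\varphi\ge c\tau^{1/4}$ on the support of $\nu$. So Eq. (4) gives

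$$|\sigma'|=(1+o(1))\,\varphi(\sigma)/\nu(\sigma).$$

On each *tail* interval $[\tau x_{j-1},\tau x_j]$, $j>j_0$, use $\varrho=\varrho_j$ and $k=1$. There $|\sigma'|\asymp j/\tau$ and $j\asymp(y/\tau)^2$. Extend $\sigma$ evenly.

**Properties (i) and (ii).** The image densities sum to $\varphi$, and the slope estimates give the rest of (i). The bulk contributes $(1+o(1))\int_{|v|<r_{j_0}}\varphi^2/\nu\to1$ to $\mathbb E\sigma'^2$, by dominated convergence. The tail contribution tends to zero. The absolute slope is at least $1-o(1)$ in the bulk and at least $c/\tau$ in the tail, and $\kappa\log\tau\to0$. This proves (ii).

**Property (iii).** A turning point lies between any two consecutive points of a level set. Hence $\vartheta_t(y)\le1+\sum_ze^{-(z-y)^2/(2t)}$, where $z$ runs over turning points. At $y=\tau N$, each summand has mean at most $(\sqrt t/\tau)e^{-z^2/(10\tau^2)}$. A bulk interval contains at most $\ell$ turning points and a tail interval at most four. Thus $\sum_ze^{-z^2/(10\tau^2)}\le C\tau$.

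**Property (iv).** Partition the line into the bulk intervals, their reflections, and one tail cell. Obtain $\tau N_1$ by resampling $\tau N$ within its cell. In the bulk, $|N-N_1|\le2\tau^{-1/2}$.

Given any bulk cell, $V=\sigma(\tau N)$ has law $\nu$ and is independent of $N_1$. Therefore $\mathrm{Law}(N_1,V)$ and $\gamma_1\otimes\gamma_1$ dominate a common measure of mass $(1-\kappa)^2$. A maximal coupling conditional on $V$ gives a standard Gaussian $\tilde N$, independent of $V$, with $\mathbb P(\tilde N\ne N_1)\le2\kappa$. By Hölder's inequality, $\|N-\tilde N\|_4\le2\tau^{-1/2}+C\kappa^{1/8}\le\omega$ for large $\tau$. □

### C.2 Dependence between Input and Output

Let $H_k$ be the orthonormal Hermite polynomials. For $|q|<1$, Mehler's kernel is

$$M_q(x,x')=\frac1{\sqrt{1-q^2}}\exp\frac{2qxx'-q^2(x^2+x'^2)}{2(1-q^2)}=\sum_{k\ge0}q^kH_k(x)H_k(x').$$

Define $g_q(x)=\mathbb E[M_q(x,N)\mid\sigma(\tau N)=\sigma(\tau x)]$.

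**Lemma C.2.** *If $1-q^2\ge\sqrt\omega$, then $\mathbb Eg_q(N)^{1/4}<\infty$ and $\mathbb E\log g_q(N)\le C\omega^{1/8}q^2$.*

*Proof.* Write $V=\sigma(\tau N)$. The function $M_q(x,\cdot)$ has Gaussian mean one and Lipschitz constant at most $e^{x^2/2}/(1-q^2)$. By Lemma C.1(iv),

$$g_q(N)\le1+\omega^{-1/2}e^{N^2/2}\,\mathbb E\big[|N-\tilde N|\,\big|\,V\big].$$

By Hölder's inequality, the fourth root of the last term has mean at most $(\mathbb Ee^{N^2/6})^{3/4}\omega^{1/8}$. This gives the moment bound. Since $\log(1+u)\le4u^{1/4}$, it also gives the second claim when $|q|$ exceeds any fixed positive constant.

For small $q$, Mehler's series gives

$$\mathbb Eg_q(N)=\sum_{k\ge0}q^k\,\big\|\mathbb E[H_k(N)\mid V]\big\|_2^2.$$

The odd terms vanish because $\sigma$ is even. For $k\ge1$, independence of $\tilde N$ and $V$ gives

$$\|\mathbb E[H_k(N)\mid V]\|_2\le\|H_k(N)-H_k(\tilde N)\|_2\le\omega\,\frac{k(6\sqrt k)^{k-1}}{\sqrt{k!}}\le C_1^k\omega,$$

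with $C_1$ absolute. The middle step uses $\sqrt{k!}\,H_k(x)=\mathbb E(x+\mathrm iN)^k$, Hölder's inequality, and $\|N\|_p\le\sqrt p$. Thus for $|q|\le1/(2C_1^2)$,

$$\mathbb E\log g_q(N)\le\mathbb Eg_q(N)-1\le2C_1^4\omega^2q^2.\qquad\square$$

### C.3 Random Folding

**Proposition C.3.** *For every $\eta\in(0,1)$ there is $K\ge1$ with the following property. Fix $0<a_-\le a_+$ and $f\in(0,1]$ with $f\log a_+\ge K$. Along a sequence $n\to\infty$, let $D=\mathrm{diag}(a_1,\dots,a_n)$ have entries in $[a_-,a_+]$, at least $fn$ of them equal to $a_+$. Assume that $\det D\ge e^{\eta n}$ and $n^{-1}\sum_ia_i^2\to\tau^2$. Then there are orthogonal matrices $O$ such that, for $Z\sim\gamma_n$, $Y=ODZ$ and large $n$,*

$$W_2^2\big(\mathrm{Law}(\sigma_\tau(Y)),\gamma_n\big)=o(n),\qquad\sum_j\mathbb E\,\sigma_\tau'(Y_j)^2\le(1+\eta)n.$$

*Here $\sigma_\tau$ acts coordinatewise.*

*Proof.* We have $\tau^2\ge fa_+^2\ge a_+^2/\log a_+\ge a_+$. Hence $f\log\tau\ge K/2$, and $\tau$ is large when $K$ is. Every requirement on $K$ below depends only on $\eta$.

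Fix $\zeta\in(0,\eta/8)$. Let $O$ be Haar distributed and independent of $Z$. Write

$$X=DZ,\qquad Y=OX,\qquad V=\sigma(Y),\qquad J(y)=\prod_j|\sigma'(y_j)|.$$

Let $p$ be the density of $X$, and $p_\tau$ that of $\mathcal N(0,\tau^2I_n)$. Choose $s_n\to0$ so slowly that the shell $\mathcal S=\{x:\big||x|/\sqrt n-\tau\big|\le s_n\}$ contains $X$ with probability tending to one. The same then holds for $\mathcal T=\{x\in\mathcal S:|D^{-1}x|^2\ge(1-\zeta)n\}$, and

$$p\le(2\pi e)^{-n/2}e^{-(\eta-\zeta/2)n}\quad\text{on }\mathcal T. \tag{5}$$

All terms $o(n)$ below are uniform in the points involved.

**Step 1: Spherical averages.** Near $\mathcal S$ we have $|\nabla\log p|=O(\sqrt n)$, so $p$ changes by a factor $e^{o(n)}$ over bounded distances. Up to this factor, its average over a sphere in $\mathcal S$ is at most the probability of a unit thickening of that sphere divided by the volume of the thickening.

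The density of $Y$ at $y$ is the average of $p$ over the sphere of radius $|y|$. On $\mathcal S$ it is therefore at most

$$e^{o(n)}(2\pi e\tau^2)^{-n/2}=e^{o(n)}p_\tau(y). \tag{6}$$

Next, for every unit vector $u$ and $|q|<1$,

$$\mathbb P\big(|\langle u,X\rangle|\ge|q|\,|X|\big)\le(1-q^2)^{(fn-1)/2}. \tag{7}$$

Indeed, the event is $Z^\top(Duu^\top D-q^2D^2)Z\ge0$. This matrix has at most one positive eigenvalue, which is at most $(1-q^2)a_+^2$. It has at least $\lceil fn\rceil-1$ eigenvalues equal to $-q^2a_+^2$. So the probability is at most $\mathbb P\big((1-q^2)N^2\ge q^2\chi^2_{\lceil fn\rceil-1}\big)$, with independent variables. Integrating $\mathbb P(N^2\ge s)\le e^{-s/2}$ gives Eq. (7).

Now let $y,y'\in\mathcal S$ make an angle with cosine $q$. Given $X=x$ and $Y=y$, the point $O^\top y'$ is uniform on an $(n-2)$-sphere of radius $|y'|\sqrt{1-q^2}$ around the axis through $x$. Thicken this sphere by increasing the absolute axial coordinate, and decreasing the radius, by up to one. The thickened set lies in the event of Eq. (7) with $u=x/|x|$. Hence, for $1-q^2$ bounded away from zero,

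$$\mathbb E[p(O^\top y')\mid X=x,Y=y]\le e^{o(n)}\big(2\pi e\tau^2(1-q^2)\big)^{-n/2}(1-q^2)^{fn/2}. \tag{8}$$

Direct substitution gives

$$\prod_jM_q(y_j/\tau,y_j'/\tau)=(1-q^2)^{-n/2}\exp\Big(-\frac{q^2(|y|-|y'|)^2}{2\tau^2(1-q^2)}\Big)=e^{o(n)}(1-q^2)^{-n/2}.$$

On $\{1-\tilde q^2\ge\sqrt\omega\}$, the logarithm of $(1-\tilde q^2)^{fn/2}\prod_jM_{\tilde q}(y_j/\tau,y'_j/\tau)$ is $O(n)$-Lipschitz in $\tilde q$. So this interval has a finite subset $\mathcal Q$, independent of $n$, such that for $1-q^2\ge\sqrt\omega$ the right side of Eq. (8) is at most

$$e^{\zeta n+o(n)}\,p_\tau(y')\sum_{\tilde q\in\mathcal Q}(1-\tilde q^2)^{fn/2}\prod_jM_{\tilde q}(y_j/\tau,y_j'/\tau). \tag{9}$$

**Step 2: Typical points.** Choose $t_0=t_0(\eta)\in(0,1)$ with $(3/2+C_0)t_0^{1/3}\le\eta/8$. Put $t_*=\tau^2\sqrt\omega$ and $t_k=2^kt_0$, stopping at the first $t_k\ge t_*$. Let $\mathcal G$ consist of the $y\in\mathcal S$ that satisfy:

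1. $|\sigma(y)|^2\le(1+\zeta)n$ and $J(y)\ge e^{-\eta n/4}$;
2. $\prod_j\vartheta_t(y_j)\le e^{\zeta n}(1+C_0\sqrt t)^n$ for $t=t_0^{2/3}$ and every $t=t_k$;
3. $\prod_jg_q(y_j/\tau)\le e^{\zeta n}(1-q^2)^{-fn/2}$ for every $q\in\mathcal Q$.

For large $K$, each condition fails with exponentially small probability under $p_\tau$. For the first, use Lemma C.1(i)–(ii) and Chernoff's bound. For the second, use Lemma C.1(iii) and Markov's inequality. For the third, note that $f\ge1/(2\log\tau)$, while $\omega$ is a negative power of $\tau$. Lemma C.2 therefore gives

$$\mathbb E\log g_q(N)\le\tfrac f2q^2\le-\tfrac f2\log(1-q^2),$$

and it supplies the exponential moment for Chernoff's bound. By Eq. (6), the event $\mathcal E=\{X\in\mathcal T,\ Y\in\mathcal G\}$ has probability tending to one.

**Step 3: The output density.** Given $O$, the law of $V$ restricted to $\mathcal E$ has density

$$\mu_O(v)=\sum_{y'\in\mathcal G:\ \sigma(y')=v}\frac{(p\mathbf 1_{\mathcal T})(O^\top y')}{J(y')}.$$

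We claim that, for large $n$ and almost every value $(x,y)\in\mathcal T\times\mathcal G$ of $(X,Y)$,

$$\frac{\mathbb E[\mu_O(\sigma(y))\mid X=x,Y=y]}{\varphi_n(\sigma(y))}\le e^{3\zeta n}. \tag{10}$$

The denominator is at least $(2\pi e)^{-n/2}e^{-\zeta n/2}$. Sort the preimages $y'$ by their *separation* $\tau^2(1-q^2)$ from $y$. For fixed $t>0$ and large $n$, separation at most $t$ implies $|y-y'|^2\le3nt$ or $|y+y'|^2\le3nt$. Since $\sigma$ is even, the number of such preimages is at most

$$2e^{3nt/(2t')}\prod_j\vartheta_{t'}(y_j)\qquad\text{for every }t'>0. \tag{11}$$

*Separation at most $t_0$.* Taking $t'=t_0^{2/3}$ bounds the count by $2e^{(\eta/8+\zeta)n}$. By Eq. (5) and the bound on $J$, these preimages contribute at most $2e^{(-5\eta/8+2\zeta)n}\le1$ to the left side of Eq. (10).

*Separation in $(t_{k-1},t_k]$ and at most $t_*$.* Taking $t'=t_k$ bounds the count by $2e^{(3/2+\zeta)n}(1+C_0\sqrt{t_k})^n$. By Eq. (8), each term of $\mu_O$ has conditional mean at most $e^{\eta n/4+o(n)}(\pi et_k)^{-n/2}\omega^{fn/4}$. The contribution is therefore at most $(Ct_0^{-1/2}\omega^{f/4})^n$. Since $\omega^{f/4}=\tau^{-f/160}\le e^{-K/320}$, this is at most $2^{-n}$ for large $K$. The number of these ranges does not depend on $n$.

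*Separation above $t_*$.* The definition of $g_q$ and the change of variables formula give

$$\sum_{y':\ \sigma(y')=\sigma(y)}\frac{p_\tau(y')}{J(y')}\prod_jM_q(y_j/\tau,y'_j/\tau)=\varphi_n(\sigma(y))\prod_jg_q(y_j/\tau).$$

By Eq. (9) and condition 3, the contribution is at most $|\mathcal Q|e^{2\zeta n+o(n)}$. Adding the three contributions proves Eq. (10).

**Step 4: Choice of $O$.** By Markov's inequality, $\mathcal E'=\mathcal E\cap\{\mu_O(V)\le e^{4\zeta n}\varphi_n(V)\}$ has probability tending to one.

Given $O$, the coordinate $Y_j$ is centered Gaussian with variance $\sum_iO_{ji}^2a_i^2\in[a_-^2,a_+^2]$. These variances are identically distributed and tend to $\tau^2$ in probability. By Lemma C.1(i), $s\mapsto\mathbb E\sigma'(sN)^2$ is continuous on $[a_-,a_+]$. So $n^{-1}\sum_j\mathbb E[\sigma'(Y_j)^2\mid O]$ tends in probability to $\mathbb E\sigma'(\tau N)^2$, which is below $1+\eta$ for large $K$.

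We can thus fix matrices $O$ that satisfy the derivative bound and have $\mathbb P(\mathcal E'\mid O)\to1$. For these matrices and large $n$, the density of $V$ given $\mathcal E'$ is at most $2e^{4\zeta n}\varphi_n$. Use Talagrand's inequality on $\mathcal E'$ and the independent coupling on its complement. Since $\mathbb E|V|^4=O(n^2)$,

$$W_2^2(\mathrm{Law}(V),\gamma_n)\le8\zeta n+2+\mathbb E\big[(|V|^2+n)\mathbf 1_{(\mathcal E')^c}\big]=8\zeta n+o(n).$$

Letting $\zeta$ tend to zero sufficiently slowly completes the proof. □

### C.4 Proof of Theorem 2

Choose $\eta\in(0,1)$ with $e^{6\eta}(1+\eta)<1+\delta$. Take $K$ from Proposition C.3 and set $\Lambda_0=32K$. Consider any sequence of models with $m\to\infty$, $\varepsilon_1\ge\varepsilon_0$ and $\Lambda\ge\Lambda_0$. It suffices to prove the upper bound along a subsequence.

The numbers $\frac12\log(G/\varepsilon_i)$, $i\le m$, are uniformly bounded and sum to zero. Their positive parts have mean $\Lambda/4\ge8K$. Round them up to *levels* $x_i\in\eta\mathbb Z$. Pass to a subsequence on which the frequency of each level $x$ converges to some $p_x$. Then $\sum_xxp_x\ge0$.

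Call $x$ *high* if $x\ge4K$, and *low* otherwise. The low levels contribute at most $4K$ to the mean positive part, so

$$H:=\sum_{x\text{ high}}xp_x\ge4K.$$

For each high level $x$ with $p_x>0$, form a group. It contains all variables at level $x$, and a fraction $xp_x/H$ of those at each low level, up to rounding. The sum of the levels in this group, divided by $m$, tends to $(xp_x/H)\sum_{x'}x'p_{x'}\ge0$. The limiting proportion $f_x$ of the group at level $x$ is at least $1/(1+x/H)$. Hence

$$f_x\,x\ge\frac1{1/x+1/H}\ge2K.$$

Set $a_i=e^{x_i+2\eta}$. For large $m$, each group satisfies the hypotheses of Proposition C.3 with $f=f_x/2$. Moreover $\varepsilon_ia_i^2\le e^{6\eta}G$. On a group of size $n$, the map $u(z)=\sigma(ODz)$ therefore satisfies, by Eq. (3),

$$L(u)\le2\sum_{i,j}\varepsilon_ia_i^2O_{ji}^2\,\mathbb E\sigma'(Y_j)^2\le e^{6\eta}(1+\eta)\,2nG.$$

The law of $u(Z)$ has a density. Composing $u$ with the Brenier map gives an exactly Gaussian $\tilde u$ with $\mathbb E|\tilde u-u|^2=o(n)$. By Eq. (3), $\sqrt{L(\tilde u)}\le\sqrt{L(u)}+o(\sqrt n)$. This error is negligible because $G\ge\varepsilon_0$.

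The $o(m)$ leading variables outside the groups are output unchanged, at total cost $o(m)$. All blocks use disjoint variables, so their concatenation is Gaussian and their losses add. Hence $\limsup L^*/(2mG)\le e^{6\eta}(1+\eta)<1+\delta$. □

## D REUSE OF A SINGLE SOURCE

*Proof of Proposition 1.* If $h$ depends only on $Z_1$, then $L_i(h)=0$ for $i>1$. Lemma A.1, with $x_1=\varepsilon_1$ and all other $x_i=1$, gives $L(h)\ge2ms$.

For the upper bound, fix $s<s_1<s_2<1$ and take the quantizer $Q$ of Appendix A.1. We may assume that its value on each cell is the conditional mean of that cell. Partition the line into intervals with the same Gaussian masses as the cells. Map each interval measurably to its cell so that one conditional Gaussian law is pushed to the other. This defines a Gaussian representation $h(Z_1)$, and Eq. (3) gives $L(h-Q\circ h)\le2s_2m$.

The midpoint $(Z_1+Z_1')/2$ has density at most $1/\sqrt\pi$ and is independent of $Z_1'-Z_1$. So any fixed point separates $Z_1$ from $Z_1'$ with probability at most $\sqrt{\varepsilon_1}$. The two variables therefore lie in different intervals with probability at most $(s/s_1)^{m/2}$.

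Since $\mathbb E|Q(h(Z_1))|^4\le3m^2$, Cauchy–Schwarz gives $L(Q\circ h)\to0$. Thus $L(h)\le(1+o(1))\,2s_2m$, and $s_2$ can be taken arbitrarily close to $s$. □
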